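# THREE FIXED WINDOWS SUFFICE: A WINDOW-COUNT RATE LADDER FOR STREAMING REGRESSION WITH COEFFICIENT JUMPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study streaming regression with a jumping coefficient when the weights on past samples must be chosen before the data are seen. With jumps at least $\sqrt T$ rounds apart, least squares on one fixed window is known to have dynamic regret $\Theta(T^{3/4})$, while detecting changes and restarting attains $\Theta(\sqrt T\log T)$. We ask what can be achieved with $m$ fixed weighted windows and an arbitrary memoryless readout, and determine the minimax rate for every $m$. It is $\Theta(T^{3/4})$ for one window and $\Theta(T^{2/3})$ for two. The pattern then breaks: for all $m\ge3$ the rate is $\Theta(\sqrt T(\log T+\log^2T/m))$. Three fixed windows thus come within one logarithm of detect-and-restart, and order $\log T$ windows are necessary and sufficient to match it. Our construction uses oscillating inverse-square-root weights, and no fixed number of rectangular windows can replace them. Spacing is also essential: for $\sqrt T$ arbitrarily placed jumps and fixed $m$, the rate is $T^{1/2+1/(2m+2)}$ up to a logarithm.

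## 1 INTRODUCTION

A learner that tracks a jumping coefficient needs a short window just after a jump and a long one later. Anonymous (2026) quantify this tension for regression on a known subspace. Their rate ladder places decaying-step gradient descent at $\Omega(T)$, fixed-window least squares at $\Theta(T^{3/4})$, and a change detector with restarts at $\Theta(\sqrt T\log T)$.

The last step of that ladder changes two things. The detector lets the data decide which samples to keep, and it compares many windows where the fixed-window learner has one. We ask which of these matters. *If all weights are fixed in advance, how many windows does it take to close the polynomial gap?* The answer is three.

**Contributions.**

1. **The minimax rate for every number of windows.** Theorem 2 gives matching upper and lower bounds on well-spaced paths, including the logarithms.
2. **A three-window learner.** It has regret $O(\sqrt T\log^2T)$, never restarts, and does not know the design covariance (Theorem 7). Any fixed number of rectangular windows loses a polynomial factor (Proposition 9).
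3. **Lower bounds for arbitrary readouts.** Theorems 3 and 8 allow signed, time-varying and design-dependent weights, followed by any nonlinear map.
4. **The role of spacing.** If changes come in bursts of at most $k$, then $2k+1$ windows give polylogarithmic cost per change (Theorem 10). Without any spacing condition, no fixed number does (Corollary 11).

| Windows | Jumps at least $\sqrt T$ apart | $\sqrt T$ jumps anywhere, up to $\log T$ |
|---|---|---|
| $1$ | $\Theta(T^{3/4})$ | $T^{3/4}$ |
| $2$ | $\Theta(T^{2/3})$ | $T^{2/3}$ |
| $3$ | $\Theta(\sqrt T\log^2T)$ | $T^{5/8}$ |
| $m\ge3$ | $\Theta(\sqrt T(\log T+\log^2T/m))$ | $T^{1/2+1/(2m+2)}$ for fixed $m$ |

Table 1: Minimax regret of $m$-window learners.

**Main technical ideas.** First, weights of size $s^{-1/2}$ at lag $s$ have only logarithmic noise variance, yet respond to a jump of age $n$ with amplitude $\sqrt n$. One window is therefore nearly efficient at every age. Second, amplitude alone confounds the age of a jump with its size. We rotate the weights with $\log s$, so that the response moves along a spiral whose angle reveals the age. Third, two windows leave no coordinate for the age. A change in age can then be imitated exactly by a change in the coefficients, for a number of rounds that grows with the precision the learner seeks. Finally, a Hardy-type inequality shows that $m$ windows share an information budget of order $m$ among all dyadic ages, which forces the term $\log^2T/m$.

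## 2 Related Work

**Tracking by restarts and aggregation.** Anonymous (2026, Corollary 7) separate their detector from rectangular-window least squares on the spaced class studied here. For a directly observed mean with $K$ changes, Gafni et al. (2026) obtain regret $O((K+1)\log T)$ by restarts, without spacing or a minimum jump. Hazan & Seshadhri (2009) aggregate logarithmically many base learners. Lu & Hazan (2022) use $O(\epsilon^{-1}\log\log T)$ of them, at the price of a factor $T^\epsilon$ for exp-concave losses. These methods carry restart times or mixture weights that depend on past responses, and our learners carry neither. Pairs of fast and slow filters are standard in signal processing (Arenas-García et al., 2006; Keriven et al., 2020).

**Fixed weights.** Linear estimators are polynomially suboptimal on classes that allow jumps (Donoho & Johnstone, 1998; Baby & Wang, 2019). Brock & Nagler (2026) bound the risk of weighted risk minimization under drift. Arda et al. (2026) prove a regret floor for linear aggregation with a stationary kernel, and Ran-Milo et al. (2026) lower-bound the number of linearly combined filters needed to predict a dynamical system. We know of no earlier minimax rates in the number of windows under nonlinear readouts.

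**Origins of the ingredients.** Benna & Fusi (2016) identify inverse-square-root decay as an efficient memory kernel. Encoding a parameter along a curve goes back to Shannon (1949), and Hekland et al. (2009) study double spirals for this purpose. Recovering jumps from few integral measurements is classical (Vetterli et al., 2002; Batenkov et al., 2012). Theorem 10 uses the sign-matching property of Chebyshev systems (Karlin & Studden, 1966). Theorem 4 applies Lepski's method (Lepski et al., 1997), and Lemma 13 is a variant of the van Trees argument (Gill & Levit, 1995).

## 3 Problem Setting and Window Ladder

**Model.** We use the known-subspace model of Anonymous (2026), written in subspace coordinates. At round $t\le T$ the learner predicts $\hat a_t\in\mathbb R^r$ and then sees
$$z_t\sim\mathcal N(0,\Sigma),\qquad y_t=z_t^\top a_t+\varepsilon_t,\qquad\varepsilon_t\sim\mathcal N(0,\sigma^2).$$
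All $z_t$ and $\varepsilon_t$ are independent, $\sigma>0$, and $\mu I\preceq\Sigma\preceq LI$ with $\mu>0$. The path $(a_t)$ is deterministic with $\|a_t\|\le A$. The regret is
$$\mathrm{Reg}_T=\tfrac12\sum_{t=1}^T\mathbb E\,(\hat a_t-a_t)^\top\Sigma(\hat a_t-a_t).$$

**Path classes.** A *change* is a round with $a_t\ne a_{t-1}$. Fix $\Delta_0\in(0,A/2]$ and $k\ge1$. A path is in $\mathcal P_k(J)$ if its changes have size at least $\Delta_0$, its first and last segments last at least $J$ rounds, and any $J$ consecutive rounds contain at most $k$ changes. Thus $\mathcal P_1(J)$ is the *well-spaced* class, in which every segment lasts at least $J$ rounds. A change at round $\tau$ has *age* $t-\tau$ at round $t$, and sample $t-s$ has *lag* $s$.

**Conventions.** Positive constants $c,C$ depend only on $(r,\mu,L,\sigma,A,\Delta_0)$, and also on $m$ or $k$ when so subscripted. Every statement assumes $T\ge5J$ and that $J$ exceeds a threshold with the same dependence. Our learners know these parameters and $J$, but not $\Sigma$. The lower bounds hold for every $\Sigma$, even if it is known. Matrix norms are operator norms.

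**Definition 1 (Window and sketch learners).** *An $m$-window learner has deterministic real weights $w_{t,j}(s)$ for $j\le m$. Its prediction is a measurable function of $t$ and the $m$ pairs*
$$G_{t,j}=\sum_{s<t}w_{t,j}(s)\,z_{t-s}z_{t-s}^\top,\qquad b_{t,j}=\sum_{s<t}w_{t,j}(s)\,y_{t-s}z_{t-s}.$$
*More generally, an $m$-sketch learner predicts from $t$, the design $Z=(z_1,\dots,z_{t-1})$, and $mr$ linear functionals of $(y_1,\dots,y_{t-1})$ whose coefficients may depend on $(t,Z)$.*

The pair $(G_{t,j},b_{t,j})$ specifies the normal equations of a weighted least-squares fit. Sliding windows, forgetting least squares and periodic restarts are one-window learners. Unprojected stochastic gradient descent with any preset step sizes is a one-sketch learner.

**Theorem 2 (Window ladder).** *The minimax regret of $m$-window learners over $\mathcal P_1(J)$ is, up to constants independent of $m$,*
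$$\frac TJ\times\begin{cases}J^{1/2},&m=1,\\ J^{1/3},&m=2,\\ \log J+\dfrac{\log^2J}{m},&m\ge3.\end{cases}$$
*The same holds for $m$-sketch learners.*

The first two cases follow from Theorems 3 and 4, and the third from Theorems 7 and 8.

### 3.1 Theorem 3: Impossibility for Few Windows

**Theorem 3 (Impossibility for few windows).** *If $m\le k+1$, every $m$-sketch learner satisfies*
$$\sup_{\mathcal P_k(J)}\mathrm{Reg}_T\ge c_m\frac TJ\,J^{1/(m+1)}.$$

The proof is in Section D. Low regret would require independent filters at $m$ separated time scales, and these exhaust the sketch. The unknown age of the latest change then causes a long stretch of constant error.

### 3.2 Theorem 4: Rectangular Windows

A window is *rectangular* if it is constant on an interval of lags and zero elsewhere.

**Theorem 4 (Rectangular-window sufficiency).** *There is a learner with $m$ rectangular windows such that, on every path with at most $K$ changes of any sizes,*
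$$\mathrm{Reg}_T\le C_m(K+T/J)\,J^{1/(m+1)}\log J.$$
*For $m\le2$, rectangular windows attain $\mathrm{Reg}_T\le C(T/J)J^{1/(m+1)}$ on $\mathcal P_1(J)$.*

Section A gives the proof. For three windows and $J=\sqrt T$, this approach gives $T^{5/8}\log T$. The next section removes the polynomial loss.

## 4 Estimation with Three Windows

### 4.1 Algorithm: Spiral Windows

The vector $v_t=y_tz_t$ has mean $\nu_t=\Sigma a_t$. The jumps of $\nu_t$ lie in
$$\mathcal D=\{\delta\in\mathbb R^r:d_-\le\|\delta\|\le d_+\},\qquad d_-=\mu\Delta_0,\quad d_+=2LA.$$
Each of our learners forms an estimate $\hat\nu_t$ and predicts $\hat a_t=\Pi(\hat\Sigma^{-1}\hat\nu_t)$. Here $\Pi$ projects onto the ball of radius $A$. The matrix $\hat\Sigma$ is the normalized Gram matrix of one of the learner's nonnegative windows, with eigenvalues truncated to $[\mu,L]$. Ties are broken by a fixed measurable rule. Put $\omega=\pi/(8\log(2d_+/d_-))<1$.

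**Definition 5 (Spiral unit).** *For integers $1\le\ell\le N$ and real $x\ge0$, let*
$$\rho(x)=\min\Big\{\frac x{\sqrt\ell},\ \sqrt x,\ \sqrt N,\ \frac{(4N-x)_+}{\sqrt N}\Big\},\qquad\beta(x)=\min\{2,(x/N-1)_+\},$$
$$g=(1-\beta)_+,\qquad\Gamma=\rho\exp\{\mathrm i(\omega\log\rho+\pi\beta/4)\},$$
*with $\Gamma=0$ where $\rho=0$. The unit $(\ell,N)$ computes*
$$V=\sum_s\big(g(s-1)-g(s)\big)v_{t-s},\qquad S=\sum_s\big(\Gamma(s-1)-\Gamma(s)\big)v_{t-s}\in\mathbb C^r.$$
*It chooses $(\hat\delta,\hat n)\in\mathcal D\times\{\ell,\dots,4N\}$ to minimize $\|S-\hat\delta\,\Gamma(\hat n)\|$ and outputs $V-\hat\delta\,g(\hat n)$.*

A unit uses three real windows: the average $V$ over lags $(N,2N]$, and the real and imaginary parts of $S$. If the latest change has age $n$, and $\delta$ is the old mean minus the new one, then
$$\mathbb EV=\nu_t+\delta\,g(n),\qquad\mathbb ES=\delta\,\Gamma(n),\tag{1}$$
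provided no earlier change lies in the windows. As the change ages, $\Gamma$ spirals outward, makes a quarter turn, and returns to the origin between its earlier coils. The unit reads the bias of $V$ off this curve and subtracts it.

**Definition 6 (Spiral learner).** *For $m\ge3$, let $q=\min\{\lfloor m/3\rfloor,\lfloor\log J\rfloor\}$ and $\Lambda=1+(\log J)/q$. With a sufficiently large constant $C_1$, set*
$$\ell_0=\lceil C_1\Lambda\log J\rceil,\qquad\ell_j=\min\{\lfloor J/4\rfloor,\ \lceil J^{1/q}\rceil\,\ell_{j-1}\}.$$
*Let $q'\le q$ be the first index with $\ell_{q'}=\lfloor J/4\rfloor$.*

1. ***Start.*** *For $t\le J$, use one uniform window on all past samples, with $\hat a_1=0$.*
2. ***Readout.*** *For $t>J$, evaluate the units $(\ell_{j-1},\ell_j)$ for $j\le q'$. Call unit $j$ active if $\|S_j\|\ge d_-\sqrt{\ell_{j-1}}/2$. Take $\hat\nu_t$ from the first active unit, or from unit $q'$ if none is active. Take $\hat\Sigma$ from the averaging window of unit $q'$.*

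For $m=3$ there is a single unit. After round $J$, neither the weights nor the readout depend on $t$.

### 4.2 Spiral-Window Sufficiency

**Theorem 7 (Spiral-window sufficiency).** *For every $m\ge3$ and every path in $\mathcal P_1(J)$, the spiral learner satisfies*
$$\mathrm{Reg}_T\le C\,\frac TJ\Big(\log J+\frac{\log^2J}m\Big).$$

Section B proves that at every age $n\ge\ell_0$ the risk is at most $C\Lambda/\min\{n,J\}$. For $n\le J$, this is within a factor $O(\Lambda)$ of least squares restarted at the true change time.

## 5 Minimax Lower Bound

**Theorem 8 (Price of fixed weights).** *For every $m\ge1$, every $m$-sketch learner satisfies*
$$\sup_{\mathcal P_1(J)}\mathrm{Reg}_T\ge c\,\frac TJ\Big(\log J+\frac{\log^2J}m\Big).$$

**Proof idea.** Suppose the sketch retains a fraction $x_i$ of the information in the latest $2^i$ samples. Ages near $2^i$ then cost about $1/x_i$ in total, while $\sum_ix_i=O(m)$. Section E gives the details and also proves the next result.

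**Proposition 9 (The shape of the windows matters).** *Every learner with $m$ rectangular windows satisfies*
$$\sup_{\mathcal P_1(J)}\mathrm{Reg}_T\ge c_m\frac TJ\Big(\frac J{\log J}\Big)^{1/(4m+2)}.$$

## 6 Extension to Bursts and Small Jumps

By Theorem 3, allowing pairs of nearby changes already raises the three-window regret to $\Omega(T^{5/8})$ at $J=\sqrt T$. Two more windows for each additional change remove the polynomial loss. They also make a minimum jump size unnecessary.

**Theorem 10 (Bursts of changes).** *There is a learner whose windows after round $J$ are*
$$w_j(s)=s^{-1/2}(\log s/\log J)^j,\qquad1\le s\le J,\quad0\le j\le2k,$$
*and which satisfies $\mathrm{Reg}_T\le C_k(T/J)\log^{4k+3}J$ on $\mathcal P_k(J)$. Neither the learner nor the constants depend on $\Delta_0$.*

**Corollary 11 (No spacing).** *Let $10m\le K\le T/C_m$. Over all paths with at most $K$ changes, the minimax regret of $m$-window learners lies between*
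$$c_mK(T/K)^{1/(m+1)}\quad\text{and}\quad C_mK(T/K)^{1/(m+1)}\log(T/K).$$

Both are proved in Section F.

**Conclusion and scope.** On well-spaced paths, the polynomial advantage of detect-and-restart over fixed weights ends at exactly three windows. What remains is a factor of order $1+(\log J)/m$. Here $m$ counts the statistics passed to the readout, not storage: like a sliding window, our learner buffers recent samples. It is also tuned to $J$, which the detector of Anonymous (2026) does not need. We have not optimized constants or run experiments. For bursts, the least number of windows with polylogarithmic cost per change lies between $k+2$ and $2k+1$. These agree at $k=1$, and we leave the exact value for $k\ge2$ open.

## A Proof of Theorem 4: Rectangular Windows

**Roadmap.** We record two estimates used in all the upper bounds, apply Lepski's rule, and then remove the logarithm for $m\le2$.

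Throughout the proofs, *risk* means expected squared Euclidean error. Regret is within constant factors of the summed risk. In the upper bounds, $n$ is the number of past samples in the current segment.

The vectors $v_t-\nu_t$ are independent and centered, and their coordinates have sub-exponential norm at most $C$. For real or complex weights $w$, let $\xi=\sum_sw(s)(v_{t-s}-\nu_{t-s})$ be the *noise* of the window. Independence and Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) give
$$\mathbb E\|\xi\|^2\le C\|w\|_2^2,\qquad\Pr(\|\xi\|>x)\le4r\exp\Big(-c\min\Big\{\frac{x^2}{\|w\|_2^2},\frac x{\|w\|_\infty}\Big\}\Big).\tag{2}$$

Suppose $\hat\Sigma$ comes from a nonnegative window of effective length $p=\|w\|_1^2/\|w\|_2^2$. Eigenvalue truncation is a Frobenius projection onto a convex set containing $\Sigma$, so $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C/p$. Since $\hat\Sigma^{-1}\hat\nu_t-a_t=\hat\Sigma^{-1}(\hat\nu_t-\nu_t+(\Sigma-\hat\Sigma)a_t)$ and predictions are bounded,
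$$\mathbb E\|\hat a_t-a_t\|^2\le C\,\mathbb E\min\{1,\|\hat\nu_t-\nu_t\|^2\}+C/p.\tag{3}$$
On the classes $\mathcal P_k(J)$ we treat rounds $t\le J$ as in Definition 6. By (2) and (3), they cost $C\log J$ in total.

*Step 1: general $m$.* Let $B=\lceil J^{1/(m+1)}\rceil\ge\log J$. Let $\bar v_j$ average the last $B^j$ samples, or all samples if there are fewer, and take $\hat\Sigma$ from window $m$. The last term of (3) then sums to at most $C\log(eB^m)+CT/B^m$.

Put $\lambda_j=C_2\sqrt{(\log J)/B^j}$. By (2), for large $C_2$, at each round every full window $j$ has noise at most $\lambda_j$, except on an event of probability $1/J$. These events cost $CT/J$ in total, and we work outside them.

Output $\bar v_{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that $\|\bar v_j-\bar v_i\|\le2\lambda_i$ for all $i<j$. If $j\le m$ is the largest index with $B^j\le n$, then $\hat\jmath\ge j$, so the error is at most $3\lambda_j$. In each segment, ages below $B$ cost $CB$, and each $j<m$ costs $C\lambda_j^2B^{j+1}\le CB\log J$. All rounds with $j=m$ together cost $CT\lambda_m^2\le C(T/J)B\log J$. This proves the first claim.

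*Step 2: $m\le2$ on $\mathcal P_1(J)$.* For $n\ge B^m$ we have $\hat\jmath=m$, so by (2) these rounds cost only $CT/B^m$. This settles $m=1$.

For $m=2$ and $B\le n<B^2$, the bias of $\bar v_2$ has norm $\|\delta\|(1-n/B^2)$ for some $\delta\in\mathcal D$. If it exceeds $4\lambda_1$, then $\hat\jmath=1$ and the round costs $C/B$. At most $C\lambda_1B^2$ other ages remain, and they cost $C\lambda_1^3B^2\le CB$ together. So this range of ages costs $CB$ per segment. □

## B Proof of Theorem 7: Spiral Windows

**Roadmap.** Lemma 12 shows that the spiral determines the bias of $V$ stably. We then bound the noise, identify the selected unit, and sum over ages.

**Lemma 12 (Stability of the spiral).** *There are $c_0\in(0,d_-/2]$ and $C$, independent of $(\ell,N)$, with the following property. If $n,n'\ge\ell$, $\delta,\delta'\in\mathcal D$ and $\alpha:=\|\delta\Gamma(n)-\delta'\Gamma(n')\|\le c_0\sqrt\ell$, then*
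$$\|\delta g(n)-\delta'g(n')\|\le C\alpha/\sqrt{\min\{n,N\}}.$$

*Proof.* If $n,n'\ge2N$, the left side vanishes. Otherwise the smaller age has $\beta<1$ and radius at least $\sqrt\ell$. In this proof, $\rho,\rho',\beta,\beta'$ denote the values at $n$ and $n'$.

*The radii are comparable.* Let $\rho_+\ge\sqrt\ell$ and $\rho_-$ be the larger and smaller radius. The triangle inequality gives $d_-\rho_+-d_+\rho_-\le\alpha\le d_-\rho_+/2$. Hence $\rho_+/\rho_-\le2d_+/d_-$, and so $|\omega\log(\rho/\rho')|\le\pi/8$.

*The phases are close.* The phase difference
$$\phi=\omega\log(\rho/\rho')+\tfrac\pi4(\beta-\beta')$$
satisfies $|\phi|\le5\pi/8$, so $|\sin\phi|\ge|\phi|/3$. Since $\delta$ and $\delta'$ are real, the imaginary part of $\delta\rho e^{\mathrm i\phi}-\delta'\rho'$ gives $d_-\rho|\sin\phi|\le\alpha$. Therefore
$$|\phi|\le\frac{3\alpha}{d_-\rho}\le\frac{6c_0d_+}{d_-^2}<\frac\pi8$$
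for small $c_0$.

*Neither point is on the return branch.* If the larger age exceeded $3N$, then $|\beta-\beta'|>1$ and $|\phi|>\pi/4-\pi/8$, a contradiction. So both ages lie in $[\ell,3N]$, where the radius and $\beta$ are nondecreasing. The two terms of $\phi$ therefore have the same sign, and
$$|\log(\rho/\rho')|+|\beta-\beta'|\le C\alpha/\rho.$$

*Conclusion.* It follows that $|\Gamma(n)-\Gamma(n')|\le|\rho-\rho'|+\rho|\phi|\le C\alpha$. Thus $\rho\|\delta-\delta'\|\le\alpha+d_+|\Gamma(n)-\Gamma(n')|\le C\alpha$. The claim follows from $0\le g\le1$, $|g(n)-g(n')|\le|\beta-\beta'|$ and $\rho=\sqrt{\min\{n,N\}}$. □

*Step 1: noise.* Almost everywhere, $|d\Gamma/dx|\le2|d\rho/dx|+\rho\,|d\beta/dx|\le3/\sqrt\ell$. Moreover,
$$\int(d\rho/dx)^2dx=2+\tfrac14\log(N/\ell),\qquad\int\rho^2(d\beta/dx)^2dx=2.$$
Since $\log(\ell_j/\ell_{j-1})\le\Lambda$, the weights of $S_j$ satisfy $\|w\|_2^2\le C\Lambda$ and $\|w\|_\infty\le3/\sqrt{\ell_{j-1}}$.

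Fix $t>J$. All windows lie within the last $J$ lags, so (1) holds by telescoping. When $n\ge J$, it holds with any $\delta\in\mathcal D$. Let $\xi_j$ and $\zeta_j$ be the noises of $S_j$ and $V_j$. By (2), $\mathbb E\|\xi_j\|^2\le C\Lambda$ and $\mathbb E\|\zeta_j\|^2\le C/\ell_j$. Also, the event
$$\mathcal G=\{\|\xi_j\|\le c_0\sqrt{\ell_{j-1}}/2\text{ for all }j\le q'\}$$
fails with probability at most $4rq\exp(-c\ell_0/\Lambda)\le1/J$, for large $C_1$.

*Step 2: one unit.* Suppose $n\ge\ell_{j-1}$. The pair $(\delta,\min\{n,4\ell_j\})$ is feasible for unit $j$ and has residual $\xi_j$. Hence $\|\delta\Gamma(n)-\hat\delta\Gamma(\hat n)\|\le2\|\xi_j\|$. On $\mathcal G$, Lemma 12 bounds the error of the unit by
$$\|\zeta_j\|+C\|\xi_j\|/\sqrt{\min\{n,\ell_j\}}.\tag{4}$$

*Step 3: selection.* Let $n\ge\ell_0$ and work on $\mathcal G$. Unit $j$ is active if $\ell_{j-1}\le n\le\ell_j$, and inactive if $n\ge4\ell_j$. So the selected index satisfies $\ell_{j-1}\le n$, and either $n<4\ell_j$ or $j=q'$.

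At most three indices satisfy these deterministic conditions, because $\ell_j\ge3\ell_{j-1}$ for $j<q'$. Each of them has $\min\{n,\ell_j\}\ge\min\{n,J\}/5$. Summing the second moments of (4) over these indices and applying (3) gives
$$\mathbb E\|\hat a_t-a_t\|^2\le C\Lambda/\min\{n,J\}.$$

*Step 4: summation.* There are at most $T/J$ segments. In each, ages below $\ell_0$ cost $C\ell_0$, and ages in $[\ell_0,J)$ cost $C\Lambda\log J$. All larger ages together cost $C\Lambda T/J$. The total is $C(T/J)\Lambda\log J$, and $\Lambda\le C(1+(\log J)/m)$. □

## C Common Setup for the Lower Bounds

**Roadmap.** We define priors on paths and reduce one round to a Gaussian experiment. Lemma 13 then extracts a linear filter from any accurate readout.

**Priors.** Split time into blocks of length $5J$, attaching the leftover rounds to the last block. Treat the blocks independently. In the block that follows round $t_0$, start a new segment at $t_0+1$ and draw $\tau$ uniformly from $(t_0+2J,t_0+4J]$. Place changes at $\tau-o$ for each of $p\le k$ distinct offsets $o\in[0,J]$. The offsets are independent of $\tau$, and one of them is zero unless $p=0$. A prior is specified by $p$ and the law of the offsets.

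Draw the segment coefficients independently and uniformly from the cubes $\pm\frac A2e_1+[-h,h]^r$, with alternating signs and $h=A/(8\sqrt r)$. Their norms are at most $5A/8$ and their jumps are at least $3A/4$. Every resulting path lies in $\mathcal P_k(J)$.

Call $t\in(t_0+3J,t_0+4J]$ a *test round*. There are at least $T/10$ of them. At each one, $t-\tau$ takes every value in $\{0,\dots,J\}$ with probability $1/(2J)$.

**One round.** Fix a test round and condition on $Z$. We may write the sketch as $Y=Qy/\sigma$, where $Q$ has at most $mr$ orthonormal rows. Let $Q_s$ be its column for lag $s$, and put
$$F(n)=\sigma^{-1}\sum_{s\le n}Q_sz_{t-s}^\top,\qquad H=F(t-t_0-1).$$
Let $\mathcal E$ be the event that every interval $I\subseteq\{1,\dots,J\}$ satisfies
$$\sum_{s\in I}\|z_{t-s}\|^2\le L\big(2r|I|+3\log(2J^2)\big).$$
The bound $\Pr(\chi_d^2>2d+3u)\le e^{-u}$ (Laurent & Massart, 2000) gives $\Pr(\mathcal E)\ge1/2$. Since $\|Q\|\le1$, on $\mathcal E$ we have
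$$\|F(n)-F(n')\|\le C\sqrt{|n-n'|+\log J}\qquad(0\le n,n'\le J).\tag{5}$$

For each prior, fix the path before the current block at a value whose conditional risk is at most its average. This part of the path only shifts $Y$ by a constant, which we absorb into the readout. If the block's changes have ages $0\le n_1<\dots<n_p$, then
$$Y\sim\mathcal N(D\theta,I),\qquad D=[F(n_1),\ F(n_2)-F(n_1),\ \dots,\ H-F(n_p)],$$
with $D=H$ when $p=0$. Here $\theta=(\theta_1,\dots,\theta_{p+1})$ lists the block's coefficients, newest first, and $a_t=\theta_1$. Let $R(n_1,\dots,n_p)$ be the risk averaged over $\theta$. The readout is the same for all ages.

**Lemma 13 (Linearization).** *If a readout has average risk $R$ in this experiment, there is a matrix $W$ with $r$ rows such that*
$$\|W\|\le C_p\sqrt R,\qquad\|WD-[I_r,0,\dots,0]\|\le C_p\sqrt R.$$
*The constant does not depend on $D$ or on the dimension of $Y$.*

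*Proof.* Projecting the readout $f$ onto the ball of radius $A$ does not increase its risk, so assume it is bounded. With $\xi\sim\mathcal N(0,I)$, the function $\psi(x)=\mathbb Ef(x+\xi)$ is smooth, and
$$\nabla\psi(D\theta)=\mathbb E\big[(f(D\theta+\xi)-\theta_1)\xi^\top\big].$$
By Cauchy–Schwarz, both $\|\nabla\psi(D\theta)\|^2$ and $\|\psi(D\theta)-\theta_1\|^2$ are at most the risk at $\theta$.

Fix a smooth probability density $\chi$ supported inside the product of cubes, and put $W=\int\chi(\theta)\nabla\psi(D\theta)\,d\theta$. Integration by parts gives
$$WD-[I_r,0,\dots,0]=-\int(\psi(D\theta)-\theta_1)\nabla\chi(\theta)^\top d\theta.$$
Both claims follow by Cauchy–Schwarz, since $\chi$ and $\nabla\chi$ are bounded. □

For $p=1$, the lemma gives $1\le\|WF(n)\|+C\sqrt{R(n)}$, and hence
$$R(n)\ge\frac c{1+\|F(n)\|^2}.\tag{6}$$

## D Proof of Theorem 3: Few Windows

**Roadmap.** Assuming low regret, Step 1 finds accurate configurations at separated ages. Step 2 shows that they exhaust the sketch. Steps 3 and 4 produce many ages at which the risk is bounded below. Constants may depend on $m$.

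Let $B=\lfloor J^{1/(m+1)}\rfloor\ge\max\{4,\log J\}$ and $j_0=\min\{2,m\}$. By enlarging the sketch, assume that $Q$ has exactly $mr$ rows.

For $j_0\le j\le m$, prior $j$ has the offset zero and, for each $j<i\le m$, an independent offset uniform on the integers in $(B^i/2,2B^i]$. Prior $m+1$ has no offsets. Each prior has at most $\max\{1,m-1\}\le k$ offsets. Write $R_j$ for the risk function under prior $j$.

*Step 1: accurate configurations.* Fix a test round and $Z\in\mathcal E$. Let $n_{j_0},\dots,n_m$ be independent, with $n_i$ uniform on the integers in $(B^i,2B^i]$. Define
$$\bar R_j=\sum_{n=0}^{2B^j}\mathbb E\,R_j(n,n_{j+1},\dots,n_m)\quad(j\le m),\qquad\bar R_{m+1}=JR_{m+1}.$$
Each age tuple in $\bar R_j$ has offsets $n_i-n\in(B^i/2,2B^i]$. Its probability under prior $j$ is therefore at least $(2J)^{-1}\prod_{i>j}(2B^i)^{-1}$. So the risk of the round under prior $j$ is at least $2^{-m}\bar R_j/J$.

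We will show that $\sum_j\bar R_j\ge\epsilon B$ for a small constant $\epsilon$. The theorem follows by integrating over $\mathcal E$, summing over test rounds and taking the worst of the priors.

Suppose the inequality fails. By averaging, we can fix $n_{j_0},\dots,n_m$ so that
$$R_j(n_j,\dots,n_m)\le2\epsilon B^{1-j}\quad(j_0\le j\le m+1),\qquad\sum_{n=0}^{2B^{j_0}}R_{j_0}(n,n_{j_0+1},\dots,n_m)\le2\epsilon B.\tag{7}$$

*Step 2: the sketch is exhausted.* Write $F(n_{m+1})=H$. Put $D_{j_0}=F(n_{j_0})$ and $D_i=F(n_i)-F(n_{i-1})$ for $i>j_0$, and let $D=[D_{j_0},\dots,D_{m+1}]$. At the fixed ages, prior $j$ has mean matrix
$$[D_{j_0}+\dots+D_j,\ D_{j+1},\ \dots,\ D_{m+1}].$$
Lemma 13 and (7) supply a matrix $W_j$ with $\|W_j\|\le C\sqrt\epsilon\,B^{(1-j)/2}$. For $i<j$, (5) gives $\|D_i\|\le CB^{i/2}$, so $\|W_jD_i\|\le C\sqrt\epsilon$. Combine this with the second conclusion of Lemma 13 and stack the $W_j$ into a matrix $W$. We obtain
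$$WD=I+\Xi,\qquad\|\Xi\|\le C\sqrt\epsilon\le\tfrac12.$$

If $m=1$, then $D$ has $r$ rows and $2r$ columns, a contradiction. From now on let $m\ge2$, so that $j_0=2$. Then $D$ is an invertible $mr\times mr$ matrix, and
$$D^{-1}=(I+\Xi)^{-1}W,\qquad\|D^{-1}\|\le C\sqrt{\epsilon/B}.\tag{8}$$

*Step 3: age is confounded with the coefficient.* For $0\le n\le n_2$, let $X(n)=D^{-1}(F(n)-F(n_2))$. This is an $mr\times r$ matrix with $\|X(0)\|=1$ and $X(n_2)=0$. Under prior $2$, moving the latest change from age $n_2$ to age $n$ turns the mean $D\theta$ into $D\theta'$, where
$$\theta'=\theta+X(n)(\theta_1-\theta_2).$$
Thus $(n,\theta)$ and $(n_2,\theta')$ give $Y$ exactly the same law.

Put $\eta=h/(8A)$ and suppose that $\eta\le\|X(n)\|\le2\eta$. We have
$$X(n)=W(F(n)-F(n_2))-\Xi X(n).$$
For $j\ge3$, $\|W_j\|\le C\sqrt\epsilon/B$, while $\|F(n)-F(n_2)\|\le CB$ by (5). So the part of $X(n)$ below its first $r$ rows has norm at most $C\sqrt\epsilon$. For small $\epsilon$, the top $r\times r$ block $X_1$ therefore satisfies $\|X_1\|\ge\eta/2$.

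Let $\theta$ range over the concentric cubes of half the original width. Since $\|\theta'-\theta\|\le4\eta A=h/2$, the point $\theta'$ stays in the original cubes. The linear map $\theta\mapsto\theta'$ is within $1/2$ of the identity, so its Jacobian is at least $2^{-mr}$. Equality of the two laws gives
$$\|X_1(\theta_1-\theta_2)\|^2=\|\theta_1'-\theta_1\|^2\le2\,\mathrm{risk}(n,\theta)+2\,\mathrm{risk}(n_2,\theta').$$
Average over $\theta$, for which $\theta_1-\theta_2$ has covariance $(h^2/6)I_r$. After a change of variables in the last term,
$$c\le R_2(n,n_3,\dots,n_m)+R_2(n_2,n_3,\dots,n_m).$$
By (7), for small $\epsilon$ this gives $R_2(n,n_3,\dots,n_m)\ge c/2$, where $c$ does not depend on $\epsilon$.

*Step 4: the confounding lasts.* Let $n^+$ be the first age with $\|X(n^+)\|<\eta$. Let $n^-$ be the last age before it with $\|X(n^-)\|>2\eta$. Step 3 applies to every age strictly between them. By (5) and (8),
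$$\eta\le\|X(n^+)-X(n^-)\|\le C\sqrt{\epsilon\,(n^+-n^-+\log J)/B}.$$
The second part of (7) now yields $2\epsilon B\ge c\,(cB/\epsilon-\log J-1)$. Since $B\ge\max\{4,\log J\}$, this is false for small $\epsilon$. □

## E Proof of Theorem 8 and Proposition 9: Information Bounds

**Roadmap.** Use the prior with $p=1$. The risk of a test round is at least $(2J)^{-1}\sum_{n\le J}R(n)$. It suffices to bound this sum, through (6), on a design event of constant probability.

*Proof of Theorem 8.* Work on $\mathcal E$. For $\log J\le n\le J$, (5) and (6) give $R(n)\ge c/n$. The sum is therefore at least $c\log J$.

For the second term, put $i_1=\lfloor\log_2J\rfloor$ and $i_0=\lceil i_1/2\rceil$. Let $E_{i_0}=\sum_{s\le2^{i_0}}\|Q_s\|^2$, and let $E_i=\sum_{2^{i-1}<s\le2^i}\|Q_s\|^2$ for $i_0<i\le i_1$. Then $\sum_iE_i\le mr$. For $n\le2^i$, two applications of Cauchy–Schwarz give
$$\|F(n)\|^2\le C\Big(\sum_{l=i_0}^i2^{l/2}\sqrt{E_l}\Big)^2\le C\,2^ix_i,\qquad x_i:=\sum_{l=i_0}^i2^{(l-i)/2}E_l.$$
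Summing the geometric series shows that $\sum_ix_i\le4mr$. Applying (6) to $n\in(2^{i-1},2^i]$ and then Cauchy–Schwarz,
$$\sum_{n\le J}R(n)\ge c\sum_{i=i_0}^{i_1}\frac1{2^{-i}+x_i}\ge\frac{c\,(i_1-i_0+1)^2}{1+4mr}\ge\frac{c\log^2J}m.\qquad\square$$

*Proof of Proposition 9.* Let $p_0=\lceil\log J\rceil$ and $B=\lfloor(J/p_0)^{1/(2m+1)}\rfloor$. Write each window's support as an interval $(s_1,s_2]$. There are at most $2m$ endpoints, so one of the open intervals $(p_0B^i,p_0B^{i+1})$, $0\le i\le2m$, contains none. Hence all windows are constant on some $I=(p,Bp]$ with $p\ge\log J$ and $Bp\le J$.

Give the readout every response outside $I$, together with $\sum_{s\in I}y_{t-s}z_{t-s}$. This sketch refines the original one. Inequality (6) applies to it, because Lemma 13 does not depend on the dimension. Write $G_I=\sum_{s\in I}z_{t-s}z_{t-s}^\top$, and likewise for other intervals. For $p\le n\le Bp$,
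$$\sigma^2F(n)^\top F(n)=G_{(0,p]}+G_{(p,n]}G_I^{-1}G_{(p,n]}.$$
By Chebyshev's inequality, $\lambda_{\min}(G_I)\ge cBp$ with probability at least $3/4$. On the intersection of this event with $\mathcal E$, we get $\|F(n)\|^2\le Cp+Cn^2/(Bp)\le Cp$ for $p\le n\le p\sqrt B$. Summing (6) over these ages gives $c\sqrt B$. □

## F Proof of Theorem 10 and Corollary 11: Bursts

**Roadmap.** Among the step functions consistent with the windows, the readout picks one whose latest segment is longest. A polynomial that matches the signs of the error then bounds the error on that segment.

*Proof of Theorem 10.* Take $\hat\Sigma$ from $w_0$, whose effective length is at least $cJ/\log J$. Fix $t>J$ and estimate each coordinate of $\nu_t$ separately. For one coordinate, let $u(s)$ be its value in $\nu_{t-s}$, for $1\le s\le J$. This function has at most $k$ jumps.

Each window has $\|w_j\|_2^2\le1+\log J$ and $\|w_j\|_\infty\le1$. By (2), with probability at least $1-1/J$ all window noises are at most $\lambda=C_k\log J$. Work on this event.

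*Step 1: readout.* Call a function on $\{1,\dots,J\}$ *feasible* if it is bounded by $LA$, has at most $k$ jumps, and has all $2k+1$ window sums within $\lambda$ of the observed ones. Choose a feasible $\hat u$ with the longest initial constant run and output $\hat u(1)$. If none exists, output zero.

Let $n'=\min\{n,J\}$ and suppose $n'\ge2$. Since $u$ is feasible, the difference $f=\hat u-u$ is constant on $\{1,\dots,n'\}$. It has at most $2k$ jumps, and $|\sum_sw_j(s)f(s)|\le2\lambda$ for every $j$.

*Step 2: matching signs.* Put $x_s=\log s/\log J$. Give each constant piece of $f$ its sign, counting zero as positive. Let $P(x)=\pm\prod(x-x_s)$, where the product runs over the last lags $s$ of the pieces after which the sign flips. Choose the overall sign so that $P(x_s)f(s)\ge0$ for all $s$.

The degree of $P$ is at most $2k$, and its coefficients have absolute sum at most $4^k$. All its roots are at least $x_{n'}$, so $|P(x_s)|\ge(\log2/\log J)^{2k}$ for $s\le n'/2$. Therefore
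$$c_k|f(1)|\sqrt{n'}\,(\log J)^{-2k}\le\sum_{s=1}^Js^{-1/2}P(x_s)f(s)\le2\cdot4^k\lambda.$$

*Step 3: summation.* By (3), the risk is at most $C_k(\log J)^{4k+2}/\min\{n,J\}$ for $n\ge2$, and at most $C$ otherwise. There are at most $C_kT/J$ segments, and summing over them proves the theorem. □

*Proof of Corollary 11.* The upper bound is Theorem 4 with $J=\lfloor T/K\rfloor$. For the lower bound, take $J=\lceil mT/K\rceil\le T/5$. A path in $\mathcal P_m(J)$ has at most $m\lceil(T-J)/J\rceil\le K$ changes, so Theorem 3 applies with $k=m$. □
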